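# A Short Proof of the Limit Theory for Tilted Volatility Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the limit theorem of Phillips and Xu (2007) for the tilted estimator of a conditional variance, at interior and boundary points. One integration by parts removes both the estimated mean and the estimated weights, so no U-statistic theory is needed. Under the original assumptions this yields a linear expansion with remainder $o_p(h_1^2)+O_p(h_2^4)$, where $h_1$ and $h_2$ are the bandwidths for the variance and the mean. The normal limit follows under a local condition on tails and clustering. It takes exactly its original form when also $nh_1^5=O(1)$ and $nh_1h_2^8\to0$. These provisos are missing from the original statement, and counterexamples show that it is false if any one of them is dropped.

*Keywords:* Absolute regularity; Conditional variance function; Empirical likelihood; Integration by parts; Nadaraya-Watson estimator.

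*JEL Classification:* C14, C22

## 1 Introduction

A volatility function is usually estimated from the residuals of a preliminary regression. The setting is the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad Var(\varepsilon_i|X_i)=1,\tag{1}$$

where $(X_i,Y_i)$, $i=1,\dots,n$, come from a stationary time series and $m$ and $\sigma^2$ are unknown.

Ruppert, Wand, Holst and Hössjer (1997) and Fan and Yao (1998) smooth the squared residuals by local polynomials, which can give negative estimates. Phillips and Xu (2007), henceforth PX, use instead the positive re-weighted smoother of Hall and Presnell (1999). Their Theorem 1 says that the resulting estimator has the normal limit it would have if $m$ were known, both in the interior and at the boundary. All references to PX are to the 2007 text; a revised version appeared as Xu and Phillips (2011).

The difficulty is that the fitted mean and the weights are computed from the same dependent sample as the errors they multiply. PX take their treatment of the weights from Cai (2001), and their treatment of the fitted mean from the U-statistic calculations of Fan and Yao (1998).

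This paper handles both at once. The two estimated objects enter only as smooth functions of the scalar $X_i$. Integration by parts bounds a weighted sum of errors by a norm of the weight function times a norm of the partial sums of the errors, ordered by $X_i$. The bound holds sample by sample, so dependence between the two factors does not matter. Each factor is then controlled by a second moment.

The device itself is classical. Nadaraya (1965) used it in kernel estimation, and Wu (2004) and Radulović and Wegkamp (2017) treat empirical processes of dependent data in this way. The idea of removing a preliminary estimator through its smoothness is that of Andrews (1994). The contribution here is to show that, under the assumptions of PX, the simplest version of these ideas suffices.

The PX theorem needs a correction, because it is false as printed. Its assumptions allow the asymptotic variance to differ from the stated one, and they allow bandwidths for which the statistic diverges. We therefore proceed in two stages. Theorem 1 reduces the estimator to an ordinary kernel average, with no added assumption and with a smaller remainder than PX obtain. Theorem 2 gives the normal limit under a local condition on tails and clustering. Apart from textbook facts, the proofs use only Davydov's covariance inequality and Lindeberg's theorem.

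Section 2 states the results. Section 3 compares the argument with earlier ones, Section 4 gives the counterexamples, and Section 5 summarizes. The proofs are in the Appendix.

## 2 Main Results

### 2.1 The estimator

Let $W,K$ be kernels and $h_1,h_2$ bandwidths. The local linear estimate $\widehat m(z)$ is the value of $\gamma_1$ at the minimum of

$$\sum_{i=1}^n\big(Y_i-\gamma_1-\gamma_2(X_i-z)\big)^2\,W\Big(\frac{X_i-z}{h_2}\Big).$$

Put $\widehat r_i=Y_i-\widehat m(X_i)$, $U_i=(x-X_i)/h_1$ and $g(u)=uK(u)$. The tilted estimator is

$$\widehat\sigma^2(x)=\frac{\sum_i\widehat w_iK(U_i)\,\widehat r_i^2}{\sum_i\widehat w_iK(U_i)},\tag{2}$$

where $(\widehat w_i)$ maximizes $\sum_i\log w_i$ subject to

$$w_i\ge0,\qquad\sum_iw_i=1,\qquad\sum_iw_i\,g(U_i)=0.\tag{3}$$

The proof shows that (2) is well defined with probability tending to one. Its value on the remaining event is immaterial.

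### 2.2 Limit theory

Let $f$ be the density of $X$. Two cases are treated together.

* *Interior:* $x$ is a fixed interior point of the support of $f$. Set $x_0=x$ and $c=1$.
* *Boundary:* the support is $[a,b]$ and $x=a+ch_1$, with $0<c<1$ fixed. Set $x_0=a$.

The right endpoint is covered by reflection. The following conditions are those of PX, with their numbering. In the boundary case, neighborhoods and smoothness of functions of $X$ are understood relative to $[a,b]$.

**Assumption**

(i) $f(x_0)>0$ and $\sigma^2(x_0)>0$. The functions $E(Y^3|X=\cdot)$ and $E(Y^4|X=\cdot)$ are continuous at $x_0$. The second derivatives $\ddot m$ and $\ddot\sigma^2$ of $m$ and $\sigma^2$ are uniformly continuous near $x_0$.

(ii) $E|Y|^{4(1+\delta)}<\infty$ for some $\delta\ge0$.

(iii) The conditional densities of $(Y_1,Y_t)$ given $(X_1,X_t)$, $t\ge2$, have a common bound.

(iv) $W$ and $K$ are symmetric densities with support $[-1,1]$ and are Lipschitz on the line. The density $f$ is Lipschitz.

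(v) The process $(X_i,Y_i)$ is strictly stationary and absolutely regular, and $\sum_jj^2\beta(j)^\theta<\infty$ for $\theta=\delta/(1+\delta)$.

(vi) $h_j\to0$ and $\liminf nh_j^4>0$ for $j=1,2$.

When $\delta=0$, condition (v) is read with $0^0=0$, and says that $\beta(j)$ vanishes for large $j$. Condition (iii) will not be used.

Let $\Lambda$ be the set of $\lambda$ for which $1-\lambda g>0$ on $[-1,c]$. For $\lambda\in\Lambda$ define

$$k_\lambda(u)=\frac{K(u)}{1-\lambda g(u)}\,1\{-1\le u\le c\},\qquad L_c(\lambda)=\int uk_\lambda(u)\,du.$$

The Appendix shows that $L_c$ has exactly one zero $\lambda_c$ in $\Lambda$. Write $k=k_{\lambda_c}$ and

$$\overline K_0=\int k,\qquad\overline K_1=\int u^2k,\qquad\overline K_2=\int k^2.$$

If $c=1$, symmetry gives $\lambda_c=0$, and these constants are $1$, $K_1=\int u^2K$ and $K_2=\int K^2$. Finally, let

$$\eta_i=\sigma^2(X_i)(\varepsilon_i^2-1),\qquad\xi^2(z)=E\big((\varepsilon^2-1)^2|X=z\big).$$

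**Theorem 1.** *Under Assumptions (i), (ii) and (iv)–(vi), in both the interior and the boundary case,*

$$\widehat\sigma^2(x)-\sigma^2(x)=\frac{h_1^2\overline K_1}{2\overline K_0}\ddot\sigma^2(x)+\frac1{nh_1f(x_0)\overline K_0}\sum_{i=1}^nk(U_i)\eta_i+Q_n,\tag{4}$$

*where $Q_n=o_p(h_1^2)+O_p(h_2^4)$.*

The sum in (4) contains nothing estimated. To identify its limit we use the following condition, in which $V_i(h)=(1+Y_i^2)\,1\{|X_i-x_0|\le h\}$.

**Condition L**

(L1) $h^{-1}E\big[V_1(h)^2\,1\{|Y_1|>y\}\big]\to0$ as $h\to0$ and $y\to\infty$ jointly.

(L2) $\sum_{1\le j\le h^{-1/2}}E\big[V_1(h)V_{1+j}(h)\big]=o(h)$ as $h\to0$.

**Theorem 2.** *Suppose that the assumptions of Theorem 1 and Condition L hold, and let $Q_n$ be as in (4).*

*(i) In the interior case,*

$$\sqrt{nh_1}\Big(\widehat\sigma^2(x)-\sigma^2(x)-\frac{h_1^2}2K_1\ddot\sigma^2(x)-Q_n\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{K_2\sigma^4(x)\xi^2(x)}{f(x)}\Big).\tag{5}$$

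*(ii) In the boundary case, with $x=a+ch_1$,*

$$\sqrt{nh_1}\Big(\widehat\sigma^2(x)-\sigma^2(x)-\frac{h_1^2\overline K_1}{2\overline K_0}\ddot\sigma^2(x)-Q_n\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{\overline K_2\sigma^4(a)\xi^2(a)}{\overline K_0^2f(a)}\Big).\tag{6}$$

*The term $Q_n$ may be omitted from both statements if*

$$nh_1^5=O(1)\qquad\text{and}\qquad nh_1h_2^8\to0.\tag{7}$$

**Remarks.** Without $Q_n$, (5) and (6) are exactly the two conclusions of PX. Their proof arrives at a remainder $o_p(h_1^2+h_2^2)$ and then discards it. That step tacitly uses $nh_1^5=O(1)$ and $nh_1h_2^4=O(1)$, which is stronger than (7). For example, when $h_1=n^{-1/5}$ it needs $h_2=O(n^{-1/5})$, whereas (7) needs only $h_2=o(n^{-1/10})$.

Condition (L1) is local uniform integrability of $Y^4$. Condition (L2) rules out clusters of visits to a small neighborhood of $x_0$, and is automatic for independent data. Given the assumptions of Theorem 1, each of the following familiar conditions implies Condition L, as the Appendix verifies.

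(a) Assumption (iii) holds with $X$ and $Y$ interchanged. This is a condition of the type used by Masry and Fan (1997).

(b) $\delta>0$, $E(|Y|^{4(1+\delta)}|X=\cdot)$ is bounded near $x_0$, and the densities of $(X_1,X_t)$, $t\ge2$, have a common bound near $(x_0,x_0)$.

Thus reversing the conditioning in (iii) is enough to repair the assumptions of PX on the process. Alternative (b) also allows the autoregression $X_i=Y_{i-1}$, which (iii) excludes because $Y_1=X_2$.

Theorem 1 also covers processes outside Condition L. Under (7), it shows that the conclusion of PX holds *if and only if* $(nh_1)^{-1/2}\sum_ik(U_i)\eta_i$ converges in distribution to $\mathcal N(0,\nu)$, where

$$\nu=\overline K_2f(x_0)\sigma^4(x_0)\xi^2(x_0).\tag{8}$$

## 3 Other Proofs

Expanding $\widehat r_i^2$ in (2) produces the cross term

$$\sum_i\widehat w_iK(U_i)\,\sigma(X_i)\varepsilon_i\,\big(\widehat m(X_i)-m(X_i)\big).\tag{9}$$

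Taking absolute values term by term loses too much, so some cancellation must be used.

Fan and Yao (1998) treat the corresponding term for the local linear estimator. They substitute a uniform expansion of $\widehat m-m$, write the resulting double sum as a U-statistic, and take its Hoeffding decomposition. They then apply a moment bound for degenerate U-statistics of absolutely regular sequences, of the kind that goes back to Yoshihara (1976). Martins-Filho and Yao (2006) also approach conditional variance estimation through U- and V-statistics.

PX invoke the calculations of Fan and Yao, together with two lemmas of Cai (2001) that approximate the weights up to factors $1+o_p(1)$, one in the interior and one at the boundary. Removing such factors from a sum whose terms cancel takes a further argument.

In the present proof, inequality (14) below bounds both (9) and the error from replacing the weights by their limits. No double sum is formed, and the Lagrange multiplier needs only an order of magnitude, which monotonicity supplies. The interior is the case $c=1$ of the boundary argument. Dependence enters Theorem 1 only through the variance of a sample mean. The crude order $n^{-1/2}$ for such a mean is enough, because (vi) makes it at most of the order of a product of two bandwidths.

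## 4 Counterexamples

Each example below satisfies all of (i)–(vi). Each violates just one of the four requirements in Condition L and (7), and in each the conclusion printed by PX fails. Throughout, $x=0$ and $f(z)=(1-|z|)_+$.

In the first two examples, $m=0$, $\sigma=1$ and $h_1=h_2=n^{-1/5}$. Put $M_n=(nh_1)^{-1/2}\sum_iK(U_i)\eta_i$. By Theorem 1, the printed conclusion would give $M_n\xrightarrow{d}\mathcal N(0,K_2\xi^2(0))$. By Fatou's lemma, this is impossible if $M_n$ agrees, with probability tending to one, with a variable whose second moment has a limit below $K_2\xi^2(0)$.

**Example 1 (tails).** Take independent observations. Given $X=z\ne0$, draw $Y$ from $\mathcal N(0,|z|^{-3})$ with probability $z^6$, and from $\mathcal N(0,(1+|z|^3)^{-1})$ otherwise. The conditional densities are bounded, the conditional variance is one, and $E(Y^4|X=z)\to6$ as $z\to0$. At $z=0$ use the Laplace law of variance one, whose fourth moment is $6$. Then $\xi^2(0)=5$. Also $E(|Y|^{4+4\delta}|X=z)\le C|z|^{-6\delta}$, so (ii) holds with $\delta=1/10$.

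The probability that some observation with $|X_i|\le h_1$ comes from the first component is $O(nh_1^7)\to0$. Delete such observations from $M_n$. Each summand then has mean $O(h_1^4)$ and second moment $h_1(2K_2+o(1))$. The second moment of the modified $M_n$ therefore tends to $2K_2<5K_2$.

**Example 2 (clustering).** Let $X_i$ be the stationary Markov chain that stays in place with probability $1/2$ and is otherwise redrawn from $f$. Independently, take independent uniform variables $\chi_i$ on $[0,1]$ and independent fair signs $\kappa_i$, and set

$$Y_i=\kappa_i(1+\chi_i-\chi_{i-1})^{1/2}.$$

The process is bounded, and $\beta(j)\le2^{-j}$ for $j\ge2$. Here $\eta_i=\chi_i-\chi_{i-1}$, so $\xi^2(0)=1/6$. Each pair $(\eta_1,\eta_t)$ has density at most one, so (iii) holds with bound $2$.

The autocovariance of $\eta_i$ is $-1/12$ at lag one and zero at higher lags. Moreover $E[K(U_1)K(U_2)]=h_1(K_2/2+o(1))$. Hence $EM_n^2\to K_2/12<K_2/6$.

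**Example 3 (bandwidths).** Take independent observations with standard normal errors, and either

* $m=0$, $\sigma^2(z)=1+z^4$, $h_1=1/\log n$, $h_2=n^{-1/5}$; or
* $m(z)=z^2$, $\sigma=1$, $h_1=n^{-1/5}$, $h_2=1/\log n$.

We use the notation of the Appendix. In both cases $\ddot\sigma^2(0)=0$, and by (14) the three middle terms on the right of (19) are $O_p(n^{-3/10})$.

In the first case, the first term is $h_1^4(\int u^4K+o_p(1))$ and the last is nonnegative. In the second case the first term vanishes. Step 3 then gives $\Delta=h_2^2(\mu+o_p(1))$ uniformly, with $\mu=\int v^2W$, because $\tau_i=h_2^2v_i^2$. So the last term is $h_2^4(\mu^2+o_p(1))$.

In either case $\widehat\sigma^2(0)-\sigma^2(0)\ge C^{-1}(\log n)^{-4}$ with probability tending to one, and the statistic of PX diverges.

## 5 Summary

Under the assumptions of PX, the tilted variance estimator equals the true variance plus its leading bias and a kernel average, up to $o_p(h_1^2)+O_p(h_2^4)$. The proof rests on a variance bound and an integration by parts, and is the same at interior and boundary points. With Condition L and the bandwidth restriction (7), the expansion gives both limits stated by PX. Neither proviso can simply be removed.

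## 6 Appendix

Throughout, $n$ is large and $C$ is a constant that may change from line to line. Put $e_i=Y_i-m(X_i)$, so that $e_i^2=\sigma^2(X_i)+\eta_i$ and $E(e_i|X_i)=E(\eta_i|X_i)=0$.

Let $p=2+2\delta$. For $\psi_i=\psi(X_i,Y_i)$, the inequality of Davydov (1968) gives

$$|Cov(\psi_1,\psi_{1+j})|\le C\beta(j)^\theta\,(E|\psi_1|^p)^{2/p},\tag{10}$$

with an absolute constant. For $\delta=0$ this is the Cauchy-Schwarz inequality, together with independence when $\beta(j)=0$.

**Proof of Theorem 1.** Let $\zeta_i$ stand for $1$, $e_i$ or $\eta_i$. For $X_i$ near $x_0$ we have $|\zeta_i|\le C(1+Y_i^2)$. Let $\varphi$ be nonrandom and vanish where $|z-x_0|>2h_1+2h_2$. Summing (10) gives

$$Var\Big(\frac1n\sum_i\varphi(X_i)\zeta_i\Big)\le C\rho_n^2\sup\varphi^2,\qquad\rho_n=n^{-1/2}\big(EV_1(2h_1+2h_2)^p\big)^{1/p}.\tag{11}$$

By (ii) and dominated convergence, $\rho_n=o(n^{-1/2})$. Hence, by (vi),

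$$\rho_n=o(h_1^2),\qquad\rho_n=o(h_1h_2),\qquad\rho_n=o(h_2^2).\tag{12}$$

For a function $\phi$ on $[-1,c]$, extended by zero, write

$$A(\phi,\zeta)=\frac1{nh_1}\sum_i\phi(U_i)\zeta_i,\qquad A(\phi)=A(\phi,1).$$

If $\phi$ is fixed and bounded, then $EA(\phi)=\int_{-1}^c\phi(u)f(x-h_1u)\,du$. Since $f$ is Lipschitz, (11) and (12) give

$$A(\phi)=f(x_0)\int_{-1}^c\phi+O_p(h_1).\tag{13}$$

In particular $A(1)=O_p(1)$, and $|A(\phi)|\le A(1)\sup|\phi|$ for every $\phi$, random or not.

For $\phi$ Lipschitz on $[-1,c]$, define

$$\|\phi\|=\sup_{[-1,c]}|\phi|+\Big(\int_{-1}^c\phi'^2\Big)^{1/2}.$$

The product rule gives $\|\phi\psi\|\le\|\phi\|\,\|\psi\|$.

*Step 1: Integration by parts.* There is a random variable $R_n=O_p(\rho_n/h_1)=o_p(h_1)$ such that, for all Lipschitz $\phi$ simultaneously,

$$|A(\phi,e)|+|A(\phi,\eta)|\le R_n\|\phi\|.\tag{14}$$

To see this, let $\zeta$ be $e$ or $\eta$, and put $G(t)=A(1_{[t,c]},\zeta)$. Then $EG(t)=0$, and $EG(t)^2\le C\rho_n^2/h_1^2$ by (11). Substituting $\phi(u)=\phi(-1)+\int_{-1}^u\phi'$ gives

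$$A(\phi,\zeta)=\phi(-1)G(-1)+\int_{-1}^c\phi'(t)G(t)\,dt.$$

By the Cauchy-Schwarz inequality, we may take $R_n$ to be $|G(-1)|+(\int_{-1}^cG^2)^{1/2}$, summed over the two choices of $\zeta$. Since $R_n$ does not involve $\phi$, the function $\phi$ in (14) may depend on the sample in any way.

*Step 2: The weights.* The function $g$ takes both signs on $[-1,c]$, so $\Lambda$ is a bounded open interval containing zero. On it, $L_c'(\lambda)=\int_{-1}^cg^2/(1-\lambda g)^2>0$.

At either endpoint of $\Lambda$, the function $1-\lambda g$ is nonnegative, Lipschitz and has a zero in $[-1,c]$, so its reciprocal has infinite integral. By Fatou's lemma,

$$\lambda L_c(\lambda)=\int_{-1}^c\frac{du}{1-\lambda g(u)}-(1+c)\to+\infty$$

at both ends of $\Lambda$. Thus $L_c$ increases from $-\infty$ to $+\infty$ and has a unique zero $\lambda_c$.

Consider the sample version $\widehat L(\lambda)=A(uk_\lambda)$. By (13), $\widehat L(\lambda_c)=O_p(h_1)$. Throughout $\Lambda$,

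$$\widehat L'(\lambda)=A\big(g^2/(1-\lambda g)^2\big)\ge A(g^2)/C,$$

and $A(g^2)$ has a positive probability limit. So, with probability tending to one, $\widehat L$ has a zero $\widehat\lambda\in\Lambda$, and $\widehat\lambda-\lambda_c=O_p(h_1)$.

Set $w_i^*=n^{-1}(1-\widehat\lambda g(U_i))^{-1}$. Every observation with $K(U_i)\ne0$ has $U_i\in[-1,c]$. Hence $w_i^*>0$ and $\sum w_i^*g(U_i)=0$, and then $\sum w_i^*=\sum w_i^*(1-\widehat\lambda g(U_i))=1$. For any $w$ satisfying (3),

$$\sum_i\log\frac{w_i}{w_i^*}\le\sum_i\Big(\frac{w_i}{w_i^*}-1\Big)=n\sum_iw_i\big(1-\widehat\lambda g(U_i)\big)-n=0,$$

with equality only if $w=w^*$. Therefore $\widehat w=w^*$.

Write $\widehat k=k_{\widehat\lambda}$. The norms $\|k_\lambda\|$ are bounded for $\lambda$ near $\lambda_c$, and $\widehat k-k=(\widehat\lambda-\lambda_c)\,uk\widehat k$. We conclude that

$$\widehat\sigma^2(x)=\frac{A(\widehat k,\widehat r^2)}{A(\widehat k)},\qquad A(u\widehat k)=0,\qquad\|\widehat k-k\|=O_p(h_1).\tag{15}$$

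*Step 3: The fitted mean.* Let $D=\widehat m-m$ and $\Delta(u)=D(x-h_1u)$. We show that $\Delta$ is Lipschitz on $[-1,c]$ with probability tending to one, and that

$$\|\Delta\|=o_p(h_1)+O_p(h_2^2).\tag{16}$$

Let $z$ range over $I=[x-ch_1,x+h_1]$, and put $v_i=(X_i-z)/h_2$. For a fixed Lipschitz function $\omega$ supported in $[-2,2]$, let $H(z)$ be $(nh_2)^{-1}\sum_i\omega(v_i)\zeta_i$ minus its expectation. By Fubini's theorem, $H$ is an indefinite integral of the centered average $H'$ obtained on replacing $\omega$ by $-\omega'/h_2$. By (11) and (12), uniformly on $I$,

$$EH(z)^2=o(h_1^2),\qquad h_2^{-2}EH(z)^2+EH'(z)^2=o(1).\tag{17}$$

In particular, $\sup_I|H|\le|H(x)|+\int_I|H'|=o_p(1)$.

Now put $q(v)=W(v)(1,v)^\top$ and $\tau_i(z)=m(X_i)-m(z)-m'(z)(X_i-z)$, and define

$$S(z)=\frac1{nh_2}\sum_iq(v_i)(1,v_i),\qquad B(z)=\frac1{nh_2}\sum_iq(v_i)e_i,\qquad T(z)=\frac1{nh_2}\sum_iq(v_i)\tau_i(z).$$

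By the normal equations, $D$ is the first coordinate of $S^{-1}(B+T)$ wherever $S$ is invertible.

In both the interior and the boundary case, $f\ge f(x_0)/2$ on $[z,z+h_2]$. Hence

$$ES(z)\ge\tfrac12f(x_0)\int_0^1q(v)(1,v)\,dv,$$

and the right side is a fixed positive definite matrix. Apply the bound on $\sup_I|H|$ to the entries of $S$, and also to $\omega(v)=(2-|v|)_+$ with $\zeta_i=1$. With probability tending to one, we obtain for all $z\in I$

$$|S(z)^{-1}|\le C,\qquad\#\{i:|v_i|\le1\}\le Cnh_2.$$

When $|v_i|\le1$, we have $|\tau_i|\le Ch_2^2$ and $|\tau_i'|=|\ddot m(z)(X_i-z)|\le Ch_2$. On the event just described it follows that $|T|\le Ch_2^2$ and, almost everywhere, $|T'|\le Ch_2$ and $|S'|\le C/h_2$. On this event $D$ is Lipschitz, and $(S^{-1})'=-S^{-1}S'S^{-1}$ gives

$$|D|\le C\big(|B|+h_2^2\big),\qquad|D'|\le C\big(|B'|+|B|/h_2+h_2\big).\tag{18}$$

The coordinates of $B$ are centered, so (17) applies to them. The first bound in (18) gives $\Delta(0)=o_p(h_1)+O_p(h_2^2)$. The right side of the second has mean square $o(1)$, uniformly on $I$. Since $\Delta'(u)=-h_1D'(x-h_1u)$, it follows that $\int_{-1}^c\Delta'^2=o_p(h_1^2)$. Together with $\sup|\Delta|\le|\Delta(0)|+\int|\Delta'|$, this proves (16).

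*Step 4: The expansion.* Let $s(u)=\sigma^2(x-h_1u)-\sigma^2(x)$. Since $\widehat r_i=e_i-\Delta(U_i)$, (15) gives

$$A(\widehat k)\big(\widehat\sigma^2(x)-\sigma^2(x)\big)=A(\widehat ks)+A(k,\eta)+A(\widehat k-k,\eta)-2A(\widehat k\Delta,e)+A(\widehat k\Delta^2).\tag{19}$$

By (14)–(16), the last three terms are together

$$O_p\big(R_nh_1+R_n\|\Delta\|+\|\Delta\|^2\big)=o_p(h_1^2)+O_p(h_2^4),$$

where we used $2R_n\|\Delta\|\le R_n^2+\|\Delta\|^2$.

For the first term, Taylor's theorem gives, uniformly on $[-1,c]$,

$$s(u)=-h_1u\,(\sigma^2)'(x)+\tfrac12h_1^2u^2\ddot\sigma^2(x)+o(h_1^2).$$

The linear part drops out because $A(u\widehat k)=0$. By (13) and (15),

$$A(\widehat ks)=\tfrac12h_1^2f(x_0)\overline K_1\ddot\sigma^2(x)+o_p(h_1^2),\qquad A(\widehat k)=f(x_0)\overline K_0+O_p(h_1).$$

Divide (19) by $A(\widehat k)$. Since $A(k,\eta)=o_p(h_1)$ by (14), replacing its divisor by $f(x_0)\overline K_0$ costs $o_p(h_1^2)$. This proves (4). ∎

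**Proof of Theorem 2.** Under (7), $\sqrt{nh_1}\,Q_n=o_p(1)$. So by (4) it suffices to show that $(nh_1)^{-1/2}\sum_iZ_i\xrightarrow{d}\mathcal N(0,\nu)$, where $Z_i=k(U_i)\eta_i$ and $\nu$ is given by (8). We use Bernstein's blocking method, as is usual for kernel averages (see Masry and Fan, 1997).

Write $h=2h_1$ and $V_i=V_i(h)$. Then $|Z_i|\le CV_i$ and $EV_1=O(h)$. Let $\psi_i=\psi_n(X_i,Y_i)$ satisfy $|\psi_i|\le CV_i$. Using (10) at lags $j>h^{-1/2}$, where $1\le hj^2$, we get

$$\sum_{j\ge1}|Cov(\psi_1,\psi_{1+j})|\le C\sum_{j\le h^{-1/2}}\big(EV_1V_{1+j}+h^2\big)+Ch\sum_{j>h^{-1/2}}j^2\beta(j)^\theta=o(h)$$

by (L2) and (v). Hence, uniformly over finite index sets $F$,

$$Var\Big(\sum_{i\in F}\psi_i\Big)=|F|\big(Var\,\psi_1+o(h_1)\big).\tag{20}$$

By (i), $E(\eta^2|X=\cdot)$ is continuous at $x_0$. Thus $EZ_1=0$ and $EZ_1^2=h_1(\nu+o(1))$. By (L1), $E[Z_1^21\{|Y_1|>\log n\}]=o(h_1)$. Applying (20) to this tail part, we may replace $Z_i$ by

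$$\widetilde Z_i=Z_i1\{|Y_i|\le\log n\}-E\big[Z_i1\{|Y_i|\le\log n\}\big].$$

These variables satisfy $|\widetilde Z_i|\le C\log^2n$ and $Var\,\widetilde Z_i=h_1(\nu+o(1))$. Centering does not affect variances, so (20) holds for them too.

Divide $\{1,\dots,n\}$ into blocks of length $\ell=\lfloor n^{1/3}\rfloor$, separated by gaps of length $\ell'=\lfloor n^{1/4}\rfloor$. The gaps and any final incomplete block contain $o(n)$ indices. By (20), their contribution is $o_p(\sqrt{nh_1})$.

The coefficients $\beta(j)$ are nonincreasing, so (v) implies $\beta(j)=O(j^{-3})$. Apply the definition of absolute regularity once at each gap. The joint law of the block sums is then within total variation distance

$$(n/\ell)\,\beta(\ell')=O(n^{-1/12})$$

of the product of its marginals. We may therefore treat the block sums as independent.

By (20), their variances add up to $nh_1(\nu+o(1))$. Each is bounded by $Cn^{1/3}\log^2n$, which is $o(\sqrt{nh_1})$ because $\sqrt{nh_1}\ge n^{3/8}/C$. Lindeberg's theorem completes the proof, or Chebyshev's inequality if $\nu=0$. ∎

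**Proof that (a) or (b) implies Condition L.** Write $V_i=V_i(h)$.

Under (a), conditioning on $(Y_1,Y_t)$ gives $EV_1V_t\le Ch^2E(1+Y^2)^2$, and (L2) follows. Next fix a bounded interval $J$ with $P(X\in J)>0$. For bounded $\phi\ge0$, the same conditioning gives

$$E\big[\phi(Y_1)1\{|X_1-x_0|\le h\}1\{X_t\in J\}\big]\le Ch\,E\phi(Y).$$

Letting $t\to\infty$ and using mixing, we obtain $E[\phi(Y)1\{|X-x_0|\le h\}]\le Ch\,E\phi(Y)$. By monotone convergence this holds for $\phi(Y)=(1+Y^2)^21\{|Y|>y\}$, which gives (L1).

Under (b), $EV_1^p=O(h)$. Hence $E[V_1^21\{|Y_1|>y\}]\le Chy^{-4\delta}$, which gives (L1). Since $P(V_1V_{1+j}\ne0)\le Ch^2$ and $2/p=1-\theta$, Hölder's inequality gives $EV_1V_{1+j}\le Ch^{1+\theta}$. The lags $j\le h^{-\theta/2}$ therefore contribute $o(h)$ to the sum in (L2). At larger lags, (10) gives

$$EV_1V_{1+j}\le Ch^2+Ch^{1-\theta}\beta(j)^\theta\le Ch^2+Chj^2\beta(j)^\theta.$$

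The sum of these bounds over $h^{-\theta/2}<j\le h^{-1/2}$ is also $o(h)$. ∎
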